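\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Qi}{\mathbb Q(\mathrm i)}
\newcommand{\Cor}{\mathcal C}
\newcommand{\Comp}{\textsc{Completion}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\large\bfseries Computational limits of lost subspace completion
in noise-free ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ptychographic measurements are linear in a band of the matrix $xx^*$. Subspace
completion tries to restore the part of the band that these equations lose. We
show how far this can be done efficiently for a fixed window with rational
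entries and exact data.
In one dimension and with unit shifts, the existence of a completion is
decidable in polynomial time, however many coefficients are lost. It is NP-hard
for \emph{every} window of length $\delta$ without zero entries and every shift
length $a\ge2$ with $a\mid\delta$ and $\delta\ge3a$.
In two dimensions unit shifts already suffice. For Gaussian windows on a disc of
integer radius, and a dense set of widths, the problem is polynomial for odd
image sizes and NP-hard for even ones.
Finally, consider $d\times d$ objects, any square window without zero entries,
and longer shifts as above. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time
algorithm attains correlation $d^{-1+\varepsilon}$ with every object that is
uniquely determined by its data. A random guess attains order $d^{-1}$.
These are worst-case results, and the hard objects have zero entries.
\end{abstract}

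\section{Introduction}

Phase retrieval asks for a vector $x$ when only the intensities
$|\langle x,m_j\rangle|^2$ are observed, for known vectors $m_j$. A global phase
factor is invisible, so we call $x$ \emph{uniquely determined} if it is the only
solution up to such a factor. Redundant measurements are the usual remedy both
for ambiguity and for computational difficulty. This paper shows that in
ptychography no fixed amount of redundancy removes the second obstacle.

\subsection{Ptychography and lost subspaces}

In ptychography a window of side $\delta$ moves over the object in steps of
length $a$, and a diffraction pattern is recorded at every position. The
\textit{BlockPR} algorithm \cite{IPSV} solves a linear system for the diagonals
of $xx^*$ and then synchronizes phases. Forstner, Krahmer, Melnyk and Sissouno
\cite{FKMS} observed that this system is singular for symmetric windows when the
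object length $d$ is even. Certain Fourier coefficients of the diagonals are then
lost. They showed that the rank one structure yields linear equations for these
coefficients, provided that one diagonal is intact and no diagonal loses more than
one.

Their setting is one-dimensional with $a=1$. They name two further goals: more
lost coefficients per diagonal, and longer shifts. The first is also raised in
the survey \cite[Section 8.1]{Phasebook}. We address both, together with the
passage to two-dimensional objects. The complexity of the completion problem is
as follows, under the assumptions stated in Section~\ref{sec:results}.

\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
 & $a=1$ & $a\ge2$, $a\mid\delta$, $\delta\ge3a$\\
\hline
one dimension & polynomial & NP-hard for every full window\\
\hline
two dimensions & Gaussian on a disc: polynomial & NP-hard for every full window;\\
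 & for odd $d$, NP-hard for even $d$ & guessing is nearly optimal\\
\hline
\end{tabular}
\end{center}

\subsection{Overview of related work}

Almost every nonvanishing signal is determined by overlapping windows without
zeros \cite{JEH}, and nonvanishing signals can be computed sequentially from
enough initial samples \cite{NQL}. Preskitt and Saab \cite{PS} extend
\textit{BlockPR} to longer shifts for families of masks that make the lifted
system invertible. Recent papers study how many zeros of the window's ambiguity
function, that is, how many lost coefficients, are compatible with uniqueness
\cite{Bartusel,DJLT}.

On the negative side, Iwen, Merhi and Perlmutter \cite{IMP} bound the Lipschitz
constant of any reconstruction map from below. Grohs and Liehr \cite{GL},
extending \cite{AW}, construct ambiguous pairs for every window and every lattice
of shifts. These obstructions leave open whether an object can be computed
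efficiently when its data are exact and determine it.

NP-hardness is known for Fourier phase retrieval with one prescribed sample
\cite{SC}, for real phase retrieval from $d+1$ measurements \cite{FMNW}, and for
phaseless polynomial interpolation \cite{PSi}. These problems have little
redundancy. Here the window is fixed in advance, and the number of measurements
per unknown can be an arbitrarily large constant. We know of no earlier hardness
result for exact data in this setting.

Several ingredients are borrowed. Our switch in Section~\ref{sec:switch} is a
discrete form of the pair in \cite{GL}, a reflected window times a periodic
factor. We add a choice of this factor for which there are at most two solutions,
and a way to read the switch from outside without resolving it. Two-valued
difference constraints go back to Saxe \cite{Saxe}, and cycles of such
constraints are used for matrix completion in \cite{HMRW}. The list pruning in
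Section~\ref{sec:guess} adapts an idea from the theory of membership comparable
sets, see \cite{Siv}.

\section{Preliminaries}

\subsection{Notation and autocorrelation basics}

The dimension is $\nu\in\{1,2\}$. We identify a finitely supported
$F:\Z^\nu\to\C$ with the Laurent polynomial $\sum_nF(n)z^n$ and put
$F^*(n)=\overline{F(-n)}$. The \emph{autocorrelation} $F^*F$ has the coefficient
$\sum_n\overline{F(n)}F(n+k)$ at the \emph{lag} $k$. The following facts are
immediate, since Laurent polynomials have no zero divisors.

\begin{lemma}\label{lem:auto}
The autocorrelation is unchanged by unimodular factors, by translations and by
$F\mapsto F^*$. Its value at lag $0$ is $\norm F_2^2$. If $\nu=2$ and the lowest
and highest nonzero rows $A,B$ of $F$ are at distance $h$, then $F^*F$ vanishes
for $k_2>h$ and its row $k_2=h$ equals $A^*B\ne0$. Thus $F^*F$ determines the
height of the support of $F$, and likewise, for $\nu\in\{1,2\}$, its width.
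\end{lemma}

\subsection{Model}

An object is a function $x:\Z_d^\nu\to\C$, extended periodically to $\Z^\nu$.
The window $w$ is fixed, has entries in $\Qi$, and vanishes outside
$\{0,\dots,\delta-1\}^\nu$. It is \emph{full} if it has no zero in this set. We
assume $d\ge2\delta-1$ and $a\mid d$. At a position $\ell\in a\Z^\nu$ the
\emph{content} of the window is
\[
F_\ell(n)=w(n-\ell)\,x(n).
\]
The detector records $|F_\ell(z)|^2$ at all $z$ whose coordinates are
$(2\delta-1)$-th roots of unity. These values are the discrete Fourier transform,
of fixed size, of $F_\ell^*F_\ell$. To keep inputs rational we take the
equivalent array
\[
\Cor(x)=\big(F_\ell^*F_\ell\big)_{\ell\in a\Z^\nu/d\Z^\nu}
\]
as the data. We study the following decision problem.

\medskip\noindent
$\Comp(w,a)$: given $d$ and an array $y$ with entries in $\Qi$, written in
binary, is there an object $x$ with $\Cor(x)=y$?
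\medskip

The Gaussian window of \cite{FKMS} is a multiple of $t^{\,n(n-\delta+1)}$,
$0\le n<\delta$, where $t\in(0,1)$ encodes the width. It is a full window
whenever $t$ is rational.

\subsection{Idea of subspace completion}

For lags $k\in\operatorname{supp}w-\operatorname{supp}w$, define the diagonals
$D_k(n)=\overline{x(n)}x(n+k)$. Then
\begin{equation}\label{eq:lift}
\Cor(x)_{\ell,k}=\sum_n\overline{w(n)}\,w(n+k)\,D_k(n+\ell).
\end{equation}
The \emph{lost subspace} is the kernel of this linear map of $D=(D_k)$. For $a=1$
the map acts on $D_k$ as a circulant. Its eigenvectors are $(z^n)_n$, where the
coordinates of $z$ are $d$-th roots of unity, and its eigenvalues are
\begin{equation}\label{eq:symbol}
P_k(z)=\sum_n\overline{w(n)}\,w(n+k)\,z^n .
\end{equation}
Thus $\Comp$ asks whether a solution of \eqref{eq:lift} can be corrected within
the lost subspace so that it comes from a rank one matrix.

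\subsection{Results quoted from the literature}

\begin{itemize}
\item[(T1)] For a fixed number of real variables, the solvability of a system of
rational polynomial equations and inequalities is decidable in time polynomial in
their number, their degrees and their bit size \cite{Ren}.
\item[(T2)] Suppose that a randomized polynomial-time algorithm finds, with
probability at least $1/2$, the satisfying assignment of every 3-CNF formula that
has exactly one. Then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.
\item[(T3)] Under the exponential time hypothesis, 3-SAT has no algorithm with
running time $2^{o(L)}$, where $L$ is the number of variables plus the number of
clauses \cite{IPZ}.
\item[(T4)] If the real numbers $\alpha_h$ are $\Delta$-separated modulo $1$,
then \cite{Mon}
\[
\sum_h\Big|\sum_{0\le\tau<M}c_\tau e^{2\pi\ii\alpha_h\tau}\Big|^2
\le(M+\Delta^{-1})\sum_\tau|c_\tau|^2 .
\]
\end{itemize}

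\section{Results}\label{sec:results}

\subsection{Unit shifts}

In one dimension, several lost coefficients per diagonal do not rule out a
polynomial algorithm.

\begin{proposition}\label{prop:easy}
Let $\nu=1$ and let $w$ be any nonzero window. Then $\Comp(w,1)$ is decidable in
polynomial time, with an exponent that depends on $\delta$.
\end{proposition}

In two dimensions, the parity effect found in \cite{FKMS} decides the complexity.
We center the next window at the origin, so that $\delta=2r+1$. The admissible
values of $t$ are dense in $(0,1)$.

\begin{theorem}\label{thm:parity}
Let $\nu=2$, let $r\ge1$ be an integer, and let $t\in(0,1)$ be a rational number
whose numerator in lowest terms is at least $5$. Put $w(n)=t^{|n|^2}$ for
$|n|\le r$ and $w(n)=0$ otherwise.
\begin{enumerate}
\item[(a)] For odd $d$ the lost subspace is trivial and $\Comp(w,1)$ is decidable
in polynomial time.
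\item[(b)] For even $d$ the lost subspace has dimension $O(d)$ and $\Comp(w,1)$
is NP-hard.
\end{enumerate}
\end{theorem}

In (b) only a fraction $O(1/d)$ of the coefficients is lost, as in the
one-dimensional situation of \cite{FKMS}.

\subsection{Longer shifts}

For longer shifts no choice of full window helps. We assume
\begin{equation}\label{eq:H}
w\text{ is full},\qquad a\ge2,\qquad\delta=Ra\ \text{ for an integer }R\ge3.
\tag{H}
\end{equation}
The overlap $1-1/R$ of neighbouring windows may be arbitrarily close to one.

\begin{theorem}\label{thm:long}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] For $\nu=1$, the problem $\Comp(w,a)$ is NP-hard.
\item[(b)] For $\nu=2$, there are $\eta>0$ and a finite set $\Sigma\subset\Qi$,
depending only on $w$ and $a$, such that for arrays $y$ with entries in $\Sigma$
it is NP-hard to distinguish
\[
\Cor(x)=y\ \text{ for some }x
\qquad\text{from}\qquad
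\norm{\Cor(x)-y}_\infty>\eta\ \text{ for all }x.
\]
This can be done in time $2^{O(d)}$. Under the exponential time hypothesis it
cannot be done in time $2^{o(d)}$.
\end{enumerate}
\end{theorem}

For example, with a rational Gaussian window of length $8$, the length used in
the experiments of \cite{FKMS}, the problem is polynomial for $a=1$ and NP-hard
for $a=2$.

One might still hope for a rough reconstruction when the object is known to be
unique. The next theorem excludes this.

\begin{theorem}\label{thm:guess}
Assume \eqref{eq:H}, and let $\nu=2$ and $\varepsilon>0$. Suppose that a
randomized polynomial-time algorithm has the following property. Whenever
$x\ne0$ is uniquely determined and $\Cor(x)$ has entries in $\Qi$, it computes
from $\Cor(x)$ an estimate $\tilde x\ne0$ such that, with probability at least
$1/2$,
\begin{equation}\label{eq:corr}
|\langle x,\tilde x\rangle|\ge d^{-1+\varepsilon}\,\norm x_2\norm{\tilde x}_2 .
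\end{equation}
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The exponent is optimal. A uniformly random unit vector, drawn without looking at
the data, has correlation at least $1/(\sqrt2\,d)$ with $x$ with probability
$(1-\frac1{2d^2})^{d^2-1}\ge\frac12$.

\subsection{Phase networks}

All the lower bounds pass through one intermediate problem. A \emph{phase
network} is a finite directed graph whose edges $e$ carry unimodular labels
$\gamma_e,\zeta_e\in\Qi$. A \emph{solution} assigns a unimodular number
$\phi_v$ to each vertex so that
\begin{equation}\label{eq:network}
\zeta_e':=\frac{\phi_v}{\gamma_e\phi_u}\in\{\zeta_e,\overline{\zeta_e}\}
\qquad\text{for every edge }e=(u,v).
\end{equation}
The \emph{grid} has vertex set $\Z^2$, \emph{rising} edges $(i,j)\to(i,j+1)$ and
\emph{falling} edges $(i,j)\to(i+1,j)$. The names refer to the rotated drawing
used below.

\begin{proposition}\label{prop:real}
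Assume \eqref{eq:H}. For $\nu=1$, consider a phase network on a directed cycle.
For $\nu=2$, consider one on a subgraph of the grid in which every vertex can be
reached by a directed path from the tail of a rising edge. Then one can compute
in polynomial time $d$ and $y$ such that the objects with $\Cor(x)=y$ correspond
bijectively to the solutions of the network. The bijection respects global phase
factors.
\end{proposition}

As an illustration, take the constant window with $\delta=6$ and $a=2$, and the
pattern
\[
(1,\ \ii\zeta,\ -1,\ -\ii\zeta,\ 1,\ \ii\zeta).
\]
Place it so that every window meeting it sees an odd number of its entries.
Reversing and conjugating such a segment replaces $\zeta$ by $\bar\zeta$, up to
an overall sign. So the data cannot tell $\zeta$ from $\bar\zeta$. On the other
hand, one window sees only the first entry and another only the last. A pixel at
the far end of each of these two windows is tied in phase to the corresponding
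entry. These two pixels obey a constraint of the form \eqref{eq:network}.

\section{Proofs}

\subsection{Hard phase networks}\label{sec:networks}

We first rewrite a 3-CNF formula as a system
\begin{equation}\label{eq:system}
\sum_{j\in H_k}s_j=1\quad(k=1,\dots,m),\qquad s\in\{0,1\}^N .
\end{equation}
For each Boolean variable take two unknowns $u,u'$ with $u+u'=1$. For each clause
take one unknown for each satisfying assignment of its variables. For each
variable $u$ of the clause, require that $u'$ and the assignments making $u$ true
sum to one, and that $u$ and the assignments making $u$ false sum to one. Adding
these two equations shows that exactly one assignment of the clause is selected,
and it must agree with the values of the variables.

Hence the solutions of \eqref{eq:system} correspond bijectively to the satisfying
assignments. The numbers $N$ and $m$ are linear in the number of variables and
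clauses. Every unknown occurs in an equation, and every solution has the same
known number $N_1$ of ones.

\begin{lemma}\label{lem:cycle}
From \eqref{eq:system} one can compute in polynomial time a phase network on a
directed cycle of even length whose solutions, up to a global phase, correspond
bijectively to those of \eqref{eq:system}.
\end{lemma}

\begin{proof}
Factor the first $m$ primes congruent to $1$ modulo $4$ as
$\pi_k\overline{\pi_k}$ in $\Z[\ii]$. They are of size $O(m\log m)$, so
exhaustive search suffices. By unique factorization the unimodular numbers
$\mu_k=\pi_k/\overline{\pi_k}$ are multiplicatively independent.

For $j\le N$ give edge $j$ the labels
$\gamma_j=\zeta_j=\prod_{k:\,j\in H_k}\mu_k$. Its two distinct admissible phase
ratios are $\zeta_j^{2s_j}$ with $s_j\in\{0,1\}$. Close the cycle by an edge with
$\zeta=1$ and $\gamma=\prod_k\mu_k^{-2}$. If the length is odd, insert an edge
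with $\gamma=\zeta=1$. The ratios come from a solution exactly when their product
\[
\prod_k\mu_k^{\,2(\sum_{j\in H_k}s_j-1)}
\]
equals $1$, and this is \eqref{eq:system}.
\end{proof}

On the grid we work with exponents. Suppose that each edge of a connected graph
carries a set $A_e=\{\alpha,\alpha'\}\subset\Z$, possibly with $\alpha=\alpha'$.
A \emph{potential} is an integer function $V$ on the vertices with
$V(v)-V(u)\in A_e$ for all $e=(u,v)$. Let $\omega\in\Qi$ be unimodular and
different from $\pm1,\pm\ii$, so that it has infinite order. With the labels
\begin{equation}\label{eq:labels}
\gamma_e=\omega^{\alpha+\alpha'},\qquad\zeta_e=\omega^{\alpha-\alpha'},
\end{equation}
the solutions of the network are, up to a global phase, exactly the functions
$\omega^{2V}$ with $V$ a potential.

\begin{lemma}\label{lem:grid}
Let $\beta\in\Z^N$ and $T=2m+N$. There are explicit sets $A_e$ on the rectangle
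$\{0,\dots,T\}\times\{0,\dots,N\}$ of the grid such that the potentials with
$V(0,0)=0$ correspond bijectively to the solutions $s$ of \eqref{eq:system}, and
\[
V(T,N)=N_1+2\sum_j\beta_js_j .
\]
If $\beta=0$, then all $A_e$ lie in $[-3,3]$.
\end{lemma}

\begin{proof}
Let $(\kappa_i,J_i)$, $i=1,\dots,T$, be the list
\[
(1,H_1),(-1,H_1),\dots,(1,H_m),(-1,H_m),\ (\beta_1,\{1\}),\dots,(\beta_N,\{N\}).
\]
Define odd integers by $c_{0j}=1$ and
$c_{ij}=c_{i-1,j}+2\kappa_i\mathbf 1[j\in J_i]$. The edge $(i,j-1)\to(i,j)$
carries $\{0,c_{ij}\}$. The edge $(i-1,j)\to(i,j)$ carries $\{0\}$ if $j=0$,
carries $\{2\kappa_i\}$ if $j=N$ and $i\le2m$, and carries $\{0,2\kappa_i\}$
otherwise.

All increments of a potential in the direction of $i$ are even. So the parity of
$V(i,j)-V(i,j-1)$ does not depend on $i$, and this increment equals $c_{ij}s_j$
for a single $s_j\in\{0,1\}$. Since $V(i,0)=0$, we get
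\[
V(i,j)=\sum_{l\le j}c_{il}s_l,\qquad
V(i,j)-V(i-1,j)=2\kappa_i\sum_{l\le j,\ l\in J_i}s_l .
\]
The constraints at $j=N$ give \eqref{eq:system}. Conversely, for a solution of
\eqref{eq:system} the last sum is always $0$ or $1$, so all constraints hold.
Finally, $c_{Tj}=1+2\beta_j$.
\end{proof}

\subsection{Unit shifts: proofs of Proposition~\ref{prop:easy} and
Theorem~\ref{thm:parity}}

Call an array $D=(D_k)$ Hermitian if $D_{-k}(n+k)=\overline{D_k(n)}$. Its
\emph{support graph} has the vertices $n$ with $D_0(n)>0$. Two such vertices $n$
and $n+k$ are joined by an edge of weight $D_k(n)$ whenever $k\ne0$ is one of the
lags in \eqref{eq:lift}.

\begin{lemma}\label{lem:rank}
A Hermitian array has the form $D_k(n)=\overline{x(n)}x(n+k)$ if and only if
\begin{enumerate}
\item[(i)] $D_0(n)\ge0$ and $|D_k(n)|^2=D_0(n)D_0(n+k)$ for all $n$ and $k$, and
\item[(ii)] the product of the weights is positive along each fundamental cycle
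of a given spanning forest of the support graph.
\end{enumerate}
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, put $|x(n)|^2=D_0(n)$ and choose the phases of
$x$ to match the weights on the forest. By (i) all moduli match, and by (ii) the
phases match on the remaining edges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Each $P_k$ is nonzero and has at most $\delta-1-|k|$ nonzero roots. So the lost
subspace has dimension at most $(\delta-1)^2$. Gaussian elimination either shows
that \eqref{eq:lift} has no Hermitian solution, or parametrizes these solutions
affinely by $\xi\in\mathbb R^s$ with $s\le(\delta-1)^2$.

For any $\xi$, the affine equations $D_0(n)=0$ that hold at $\xi$ are implied by
at most $s$ of them. Hence there are at most $(d+1)^s$ possible zero sets of
$D_0$, and we can list them. Each of them fixes the support graph.
Lemma~\ref{lem:rank} then gives $O(d)$ polynomial conditions on $\xi$ of degree
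$O(d)$, and (T1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
\emph{The lost coefficients.} Let $\Omega=\{n\in\Z^2:|n|\le r\}$ and
$k\in\Omega-\Omega$. Then
\[
P_k(z)=\sum_{n\in\Omega\cap(\Omega-k)}t^{|n|^2+|n+k|^2}z^n .
\]
Let $E_k$ be the set of those $n$ in this sum for which the exponent of $t$ is
smallest, and put $Q_k(z)=\sum_{n\in E_k}z^n$. Two points of $E_k$ cannot be
congruent modulo $2$, because their midpoint would also occur in the sum and have
a smaller exponent. So $|E_k|\le4$. The set $E_k$ is invariant under
$n\mapsto-k-n$. If it contains the fixed point $-k/2$, it contains nothing else.
Thus $|E_k|\in\{1,2,4\}$.

If the coordinates of $z$ are roots of unity, then
\begin{equation}\label{eq:PQ}
P_k(z)=0\quad\Longrightarrow\quad Q_k(z)=0 .
\end{equation}
To see this, write $t=p/q$ in lowest terms. Divide $P_k(z)=0$ by the lowest power
of $t$ and clear denominators. This shows that $q^JQ_k(z)/p$ is an algebraic
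integer for some $J$. Since $p$ and $q$ are coprime, so is $Q_k(z)/p$. All its
conjugates have modulus at most $4/5$, so it is zero.

A sum of one, two or four unimodular numbers vanishes only if two of them are
opposite. This is impossible for $d$-th roots of unity when $d$ is odd. In that
case \eqref{eq:lift} determines $D$, and Lemma~\ref{lem:rank} proves (a). For
every $d$, the nonzero polynomial $P_k$ has bounded degree, and hence $O(d)$ zeros
among the $d^2$ pairs of roots of unity. This is the dimension bound in (b).

\emph{The construction.} Take the network of Lemma~\ref{lem:cycle}, with vertices
$e\in\Z_L$, edges $e\to e+1$ and $L$ even. Put $d=4rL$. Given a solution $\phi$,
define an object as follows.
\begin{itemize}
\item The pixel $(e\bmod2,\,4re)$ has the value $\phi_e$.
\item On the row $n_2=4re+2r$ the value is $\phi_e$ if $n_1\equiv e\pmod2$, and
$\phi_e\zeta_e'$ otherwise.
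\item All other pixels are zero.
\end{itemize}
We say that this row and the pixels of the vertices $e$ and $e+1$ belong to edge
$e$.

A window meets either one of the rows $n_2\in2r\Z$, or two of them in its top and
bottom pixels. So the nonzero pixels that it sees belong to a single edge. We
claim that its data depend only on the labels of that edge. This is clear if it
sees at most one nonzero pixel. If it sees two in different rows, their ratio is
$1$ or $\gamma_e$. Otherwise it sees a $2$-periodic row through a real profile
that is symmetric about a pixel. Reflecting about this pixel and conjugating
replaces $\zeta'_e$ by $\overline{\zeta'_e}$, up to a unimodular factor, and
Lemma~\ref{lem:auto} applies.

We can therefore define data without knowing a solution. Define $D^0_k(n)$ from
the values with $\phi_e=1$ and $\zeta'_e=\zeta_e$ if $n$ and $n+k$ belong to an
edge $e$, and as zero otherwise. Let $y$ be the image of $D^0$ under
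\eqref{eq:lift}. By the claim, every solution of the network gives an object with
data $y$.

\emph{No other objects.} Let $\Cor(x)=y$, and let $D$ consist of the diagonals of
$x$. For $k=(0,0)$, $(2,0)$ and $(0,2r)$ the polynomial $Q_k$ is a monomial, so
$D_k=D_k^0$ by \eqref{eq:PQ}. Also $Q_{(1,0)}=1+z_1^{-1}$, so
$D_{(1,0)}-D^0_{(1,0)}$ alternates in sign along every row.

The lag $(0,0)$ shows that $x$ has the above support and is unimodular on it. The
lag $(2,0)$ shows that the row of each edge is $2$-periodic. The sum of two
consecutive entries of $D_{(1,0)}$ shows that the ratio of the two values on the
row of edge $e$ has real part $\operatorname{Re}\zeta_e$. This ratio is therefore
$\zeta_e$ or $\overline{\zeta_e}$. Finally, the lag $(0,2r)$ ties the rows to the
vertex pixels with the factors $1$ and $\gamma_e$. So $x$ comes from a solution
of the network, and (b) follows.
\end{proof}

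\subsection{A switch for every window and proof of
Proposition~\ref{prop:real}}\label{sec:switch}

For $a\ge2$ and $\zeta\in\C$ put
\[
f_\zeta(z)=1+\ii\zeta\,(z+z^2+\dots+z^{a-1})-z^a .
\]
Then $z^af_\zeta^*=-f_{\bar\zeta}$. The following lemma is proved in the
Appendix.

\begin{lemma}\label{lem:roots}
The only polynomials $F$ of degree at most $a$ with $F(0)=1$ and
$F^*F=f_\zeta^*f_\zeta$ are $f_\zeta$ and $f_{\bar\zeta}$.
\end{lemma}

We write the construction for $\nu=2$. For $\nu=1$, delete all second
coordinates.

\paragraph{Cells.}
Let $\tilde w(n)=w((\delta-1,\delta-1)-n)$. After a translation of the object,
the window contents are
\[
F_j(n)=\tilde w(aj-n)\,x(n),\qquad j\in\Z^2 .
\]
The \emph{cell} $j$ consists of the pixels $n$ with $a(j_l-1)<n_l\le aj_l$ for
$l=1,2$. Window $j$ covers exactly the $R\times R$ cells
$j-\{0,\dots,R-1\}^2$. The \emph{first pixel} of a cell or of a window is the one
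with the smallest coordinates.

\paragraph{The switch.}
Fix an \emph{entry row} $b\in\{0,(R-1)a\}$ and a unimodular $\zeta$. For
$0\le n\le a$ put
\[
\psi(n)=\tilde w(a-n,b)\,\overline{\tilde w(n,b)},\qquad
p_\zeta(n)=\frac{\text{coefficient of $z^n$ in }f_\zeta}{\psi(n)} .
\]
Since $\psi(a-n)=\overline{\psi(n)}\ne0$, the number
$\lambda=p_\zeta(a)/p_\zeta(0)$ is unimodular. It does not depend on $\zeta$.
Extend $p_\zeta$ to $\Z$ by $p_\zeta(n+a)=\lambda p_\zeta(n)$. Then
\begin{equation}\label{eq:flip}
\overline{p_\zeta(a-n)}=-p_{\bar\zeta}(n)\qquad(n\in\Z).
\end{equation}
Indeed, this holds for $0\le n\le a$, and both sides are multiplied by $\lambda$
when $n$ increases by $a$. The \emph{switch} is
\[
g_\zeta(n)=\overline{\tilde w(n)}\;p_\zeta(n_1)\;\mathbf 1[a\mid n_2].
\]
It is supported in the \emph{block} of cells
$\{0,\dots,R\}\times\{0,\dots,R-1\}$ and has two properties.
\begin{itemize}
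\item[(S1)] In cell column $0$ it is supported on $n_1=0$ and equals $g_1$. In
cell column $R$ it equals $\zeta g_1$.
\item[(S2)] In every window, $g_\zeta$ and $g_{\bar\zeta}$ give the same
autocorrelation.
\end{itemize}
For (S1), note that the support in cell column $R$ has $(R-1)a<n_1<Ra$. For (S2),
the factor $\tilde w(aj-n)\overline{\tilde w(n)}$ is conjugated by
$n\mapsto aj-n$. By \eqref{eq:flip}, the contents for $\zeta$ and $\bar\zeta$
therefore satisfy
\[
\overline{F_j^{\zeta}(aj-n)}=-\lambda^{1-j_1}F_j^{\bar\zeta}(n),
\]
and Lemma~\ref{lem:auto} applies.

The \emph{entry cell} is the corner cell of the block that contains the pixel
$(0,b)$.

\begin{lemma}\label{lem:rigid}
Let $x$ be supported in the block and equal to $g_1$ on the entry cell. Suppose
that $x$ has the same data as $g_\zeta$ in every window that meets at least two
cells of the block. Then $x=g_\zeta$ or $x=g_{\bar\zeta}$.
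\end{lemma}

\begin{proof}
The windows $(j,2b/a)$, $j=1,\dots,R$, meet the block only in the cell row of the
entry cell. We treat them in this order. In each of them the content of $x$ lies
on a single pixel row, by Lemma~\ref{lem:auto}. This is row $b$, because the
window contains a pixel of that row that is already known to be nonzero.

For $j=1$ the content is a polynomial in $z_1$ of degree at most $a$ with
constant term $1$, while that of $g_\zeta$ is $f_\zeta$. By
Lemma~\ref{lem:roots}, $x$ agrees on the first two cells with $g=g_\zeta$ or with
$g=g_{\bar\zeta}$. By (S2) we may compare $x$ with this $g$ from now on.

Let $j\ge2$. By induction, the contents $F$ of $x$ and $G$ of $g$ agree outside
the last cell. Let $n_0$ be the first nonzero position of $G$, so $n_0=0$ for
$j<R$ and $n_0=1$ for $j=R$. Suppose that $F\ne G$, and let $n'$ be the last
position at which they differ. Then $k=n'-n_0\ge a$. In a nonzero term
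$\overline{F(n)}F(n+k)$ or $\overline{G(n)}G(n+k)$, the position $n$ thus lies
outside the last cell, and $n+k\ge n'$. Hence the two autocorrelations differ at
lag $k$ by
\[
\overline{G(n_0)}\,\big(F(n')-G(n')\big)\ne0,
\]
a contradiction. So $x=g$ on the whole entry cell row. For $\nu=1$ this completes
the proof.

For $q=1,\dots,R-1$ in turn, consider the two windows with $j_1\in\{R-1,R\}$ that
meet the block in the entry cell row and the next $q$ cell rows. The extreme
pixel rows of the content of $g$ are $b$ and $b'=b\pm qa$. Row $b$ is also an
extreme row of the content of $x$, on the same side. By Lemma~\ref{lem:auto}, the
other extreme row is $b'$, and the products $A^*B$ of the extreme rows agree for
$x$ and $g$. Cancelling the common nonzero row $b$ gives $x=g$ on row $b'$.
Together with the induction hypothesis, this shows that $x=g$ wherever $g\ne0$ in
the window. The two contents have equal norms, so $x=g$ on the entire window.
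\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
\emph{Layout.} Put $X=3R-2$ and $Y=3R-3$. For $\nu=2$, vertex $(i,j)$ occupies
the cell $(X(i+j),\,Y(j-i))$. Each edge occupies a translate of the block.
Relative to the cell of its tail, the block is translated
\begin{itemize}
\item by $(R-1,\,R-1)$ cells, with $b=0$, for a rising edge;
\item by $(R-1,\,-2R+2)$ cells, with $b=(R-1)a$, for a falling edge.
\end{itemize}
Take the smallest multiple $d$ of $a$ for which the periodic copies of a bounding
square of the layout are at least $10R$ cells apart. For $\nu=1$ and a cycle of
length $L$, vertex $e$ occupies cell $Xe$, its outgoing edge occupies the cells
$Xe+\{R-1,\dots,2R-1\}$, and $d=aXL$. In this case all edges count as rising.

Vertex cells and blocks are called \emph{pieces}. The \emph{vertex pixel} is the
first pixel of a vertex cell. A solution $\phi$ defines an object $x_\phi$. It
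equals $\phi_v$ at the pixel of each vertex $v$, equals the translate of
$\phi_ug_{\zeta_e'}$ on the block of each edge $e=(u,v)$, and is zero elsewhere.

\emph{Data.} Call a cell column \emph{free} if it is within distance $R-2$ of
$X\Z$, and a cell row free if it is within distance $R-2$ of $Y\Z$. Free columns
and rows form strips of width $2R-3\ge R$, which separate the blocks. Hence a
window that meets two pieces has a vertex cell in one corner and a corner cell of
a block in the opposite corner, and meets no other cell of a piece. Vertices sit
only at cells $(Xs,Ys')$ with $s\equiv s'\pmod2$, so this vertex is an endpoint
of the edge of that block. We call such a window a \emph{link}. Each edge has a
link at its tail, which contains the entry cell, and a link at its head.

By (S1), the content of $x_\phi$ in the tail link of $e=(u,v)$ is $\phi_u$ times
a fixed array. In the head link it is $\phi_u\zeta'_e$ times an array that
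depends only on $\gamma_e$. Together with (S2), this shows that the data of every
window depend only on the labels. We define $y$ by these values, computing them
for each edge separately with $\phi_u=1$ and $\zeta_e'=\zeta_e$. Then
$\Cor(x_\phi)=y$ for every solution $\phi$.

Now let $x$ be any object with $\Cor(x)=y$.

\emph{Step 1: $x$ vanishes outside the pieces, and on the cell of the tail of a
rising edge it consists of one unimodular value at the vertex pixel.}
The tail link of a rising edge has nonzero data at the lag
$(\delta-1,\delta-1)$. So $x$ is nonzero at the first pixel of this window, which
is the vertex pixel. By Lemma~\ref{lem:auto}, every window that meets this vertex
cell and no other piece contains no further nonzero pixel of $x$, and the value
is unimodular. For $\nu=1$ these windows cover all cells outside the blocks.

For $\nu=2$ we check that each cell outside the pieces lies in a rectangle of
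cells that meets no piece and has both sides at least $R$.
\begin{itemize}
\item A cell in a free row, with column outside $X\Z$, lies in such a rectangle
of size $(X-1)\times(2R-3)$.
\item A cell in a free column, with row outside $Y\Z$, lies in one of size
$(2R-3)\times(Y-1)$.
\item An unoccupied cell of $X\Z\times Y\Z$ lies in one of size
$(2R-3)\times(2R-3)$.
\item Any remaining cell lies in an unoccupied block position, of size
$(R+1)\times R$.
\end{itemize}
So the cell is covered by a window with zero data, and $x$ vanishes on it.

\emph{Step 2: links transmit phases.}
By Step 1 the content of $x$ in a link is $A+B$, with $A$ supported in the left
corner cell and $B$ in the right one. Lags within a cell have $|k_1|<a$. Lags
from the left cell to the right cell have $k_1\ge\delta-2a+1>a$. So the data
determine $A^*B$. Let $A_0+B_0$ be the content that was used to define $y$. Both
parts are nonzero, and $A^*B=A_0^*B_0$. For unimodular $\theta$ it follows that
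$A=\theta A_0$ implies $B=\theta B_0$.

\emph{Step 3: propagation.}
Let $e=(u,v)$, and suppose that on the cell of $u$ the object $x$ consists of a
unimodular value $\phi_u$ at the vertex pixel. Step 2 gives $x=\phi_ug_1$ on the
entry cell. A window that meets two cells of the block meets no other piece. So
Lemma~\ref{lem:rigid} gives $x=\phi_ug_{\zeta'}$ on the block, with
$\zeta'\in\{\zeta_e,\overline{\zeta_e}\}$. By (S1) and Step 2, on the cell of $v$
the object consists of the value $\gamma_e\phi_u\zeta'$ at the vertex pixel.

Starting from the tails of rising edges, this argument reaches every vertex and
every edge. Hence $x=x_\phi$ for a solution $\phi$, which is read off from the
vertex pixels.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

Part (a) follows from Lemma~\ref{lem:cycle} and Proposition~\ref{prop:real}.

For (b), apply Proposition~\ref{prop:real} to the rectangle of
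Lemma~\ref{lem:grid} with $\beta=0$, using the labels \eqref{eq:labels} with
$\omega=(3+4\ii)/5$. Then $d=O(N+m)$. Only finitely many labels can occur, so the
entries of $y$ lie in a fixed finite set $\Sigma$. If \eqref{eq:system} is
solvable, then $y=\Cor(x)$ for some $x$. We show that, for a suitable constant
$\eta$, any $x$ with $\norm{\Cor(x)-y}_\infty\le\eta$ yields a solution of
\eqref{eq:system}.

Consider a face of the rectangle, with vertices $(i,j)$, $(i+1,j)$, $(i,j+1)$ and
$(i+1,j+1)$. Let $U$ be the square of cells within distance $9R$ of the cell of
$(i,j)$. This vertex is the tail of a rising edge, and Steps 1--3 for the four
edges of the face use only windows inside $U$. So if an array on $U$ fits the
data of these windows exactly, its four vertex values are unimodular and satisfy
\eqref{eq:network} on the face.

The arrays on $U$ with misfit at most $1$ form a compact set, because $w$ is full
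and the data at lag $0$ bound every pixel. Up to translation there are only
finitely many possibilities for the data in $U$, over all formulas and all faces.
Hence for every $\varepsilon'>0$ there is an $\eta>0$, depending only on $w$, $a$
and $\varepsilon'$, such that every array on $U$ with misfit at most $\eta$ is
within $\varepsilon'$ of one that fits exactly.

Choose $\varepsilon'$ small compared with the distances between the numbers
$\omega^{2\alpha}$, $|\alpha|\le3$. For each edge $e$, let $\alpha_e\in A_e$ be
such that $\omega^{2\alpha_e}$ is nearest to the ratio of the values of $x$ at
its head and tail. On each face, these powers of $\omega$ are the ratios of the
nearby exact array. As $\omega$ has infinite order, the signed sum of the
$\alpha_e$ around each face vanishes. So they are the increments of a potential,
and \eqref{eq:system} is solvable by Lemma~\ref{lem:grid}.

This proves NP-hardness. Since $d$ is linear in the size of the formula, (T3)
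excludes the running time $2^{o(d)}$.

For the upper bound, note that objects with data in $\Sigma$ have uniformly
bounded entries. So there is a fixed finite set of values such that rounding an
exact solution to this set leaves a misfit of at most $\eta$. Dynamic programming
over the pixel columns decides whether some object with values in this set has
misfit at most $\eta$. A state consists of the first $\delta$ columns and the
latest $\delta$ columns, so there are $2^{O(d)}$ states. \qed

\subsection{A hidden phase ramp and proof of
Theorem~\ref{thm:guess}}\label{sec:guess}

We build an object from many copies of one rectangle. The phases of the copies
follow a linear ramp whose slope is a hash of the solution of \eqref{eq:system}.
An estimate with \eqref{eq:corr} excludes most slopes, and this suffices to find
the solution.

Assume that \eqref{eq:system} has exactly one solution $s$. By (T2) it is enough
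to find $s$. Below, $c$ and $C$ denote positive constants that depend only on $w$
and $a$. Let $q$ be an integer, polynomial in $T=2m+N$, to be fixed later. Put
\[
M=q^2,\qquad B=\lfloor M/N\rfloor,\qquad\omega=\frac{4M+\ii}{4M-\ii}.
\]
For weights $\beta\in\{0,\dots,B-1\}^N$, the unknown \emph{hash}
$h=\sum_j\beta_js_j$ lies in $[0,M)$.

\paragraph{The network.}
A \emph{unit} consists of two branches that start at $(0,0)$.
\begin{itemize}
\item The \emph{tooth} is a falling edge followed by $q$ rectangles from
Lemma~\ref{lem:grid} with weights $\beta$. The last corner of each rectangle is
the first corner of the next.
\item The \emph{spine} consists of $4N$ rising edges, one rectangle with weights
$q\beta$, and $4N$ further rising edges. It ends at $\Lambda=(T,9N)$.
\end{itemize}
Edges outside the rectangles carry $\{0\}$. The network is the union of the $q$
translates of the unit by $0,\Lambda,\dots,(q-1)\Lambda$.

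These parts meet only at the stated junctions. Indeed, the function $j-Ni/T$ takes
values in $[-2N,N]$ on the tooth and in $[3N,5N]$ on the rectangle of the spine,
and translation by $\Lambda$ increases it by $8N$. On the two paths of the spine
it takes values in $[0,4N]$ and $[4N,8N]$. These paths lie on the lines $i=0$ and
$i=T$, which the adjacent teeth meet only at their starting points.

Every vertex is reachable from $(0,0)$, which is the tail of a rising edge. Every
rectangle must encode $s$, so the potential is unique up to a constant. With the
labels \eqref{eq:labels}, Proposition~\ref{prop:real} yields the data of a
uniquely determined object $x$. The exponents in the labels are $O(qM)$, so the
data have polynomial bit size. Moreover,
\[
q\le d\le CqT,\qquad\norm x_2^2\ge M .
\]

\paragraph{A short list for the hash.}
Moving by $\tau_1$ rectangles along a tooth and by $\tau_2$ units increases the
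potential by $(N_1+2h)\tau_1+(N_1+2qh)\tau_2$. This multiplies $x$ by
\[
\omega^{2N_1(\tau_1+\tau_2)}\,\omega^{4h\tau},\qquad\tau=\tau_1+q\tau_2 .
\]
Group the pixels of the pieces into classes of translates. The pixels of the
first rectangle of the first tooth, without the cell of its last corner, have
translates indexed by $0\le\tau_1,\tau_2<q$. The other pixels of the first unit,
without the cell of $\Lambda$, have translates with $\tau_1=0$. Each pixel in the
cell of $q\Lambda$ forms a class by itself, with $\tau=0$.

This gives at most $CT^2$ disjoint classes $\Gamma$. The pixels $n_{\Gamma,\tau}$
of a class are indexed by distinct integers $\tau\in[0,M)$, and
\[
x(n_{\Gamma,\tau})=v_\Gamma\,\theta_{\Gamma,\tau}\,\omega^{4h\tau},
\]
where $|v_\Gamma|\le C$ and the unimodular numbers $\theta_{\Gamma,\tau}$ are
known. From an estimate $\tilde x$ we compute, for $0\le h'<M$, the score
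\[
\operatorname{sc}(h')=\frac1{\norm{\tilde x}_2^2}\sum_\Gamma
\Big|\sum_\tau\overline{\tilde x(n_{\Gamma,\tau})}\,
\theta_{\Gamma,\tau}\,\omega^{4h'\tau}\Big|^2 .
\]
The Cauchy--Schwarz inequality gives
$|\langle x,\tilde x\rangle|^2\le CT^2\operatorname{sc}(h)\norm{\tilde x}_2^2$.
So \eqref{eq:corr} implies
\[
\operatorname{sc}(h)\ge\frac{d^{-2+2\varepsilon}M}{CT^2}
\ge\frac{cM^{\varepsilon}}{T^4}.
\]
On the other hand, $\arg\omega^4=8\arctan\frac1{4M}$ lies in $[1/M,2/M]$. The
numbers $h'\arg(\omega^4)/(2\pi)$, $0\le h'<M$, are therefore
$1/(2\pi M)$-separated modulo $1$. Applying (T4) to each class gives
\[
\sum_{0\le h'<M}\operatorname{sc}(h')\le(1+2\pi)M .
\]
Consequently, if \eqref{eq:corr} holds, at most $CT^4M^{1-\varepsilon}$ values
score as high as $h$.

Put $K=\lfloor B/8\rfloor$. Fix $q$, polynomial in $T$, so large that
$\max\{1,CT^4M^{1-\varepsilon}\}\le K/(2N+4)$. Run the assumed algorithm $N+2$
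times, and each time keep the $\lfloor K/(2N+4)\rfloor$ values with the highest
scores. For any given $\beta$, this produces at most $K/2$ values. They include
$h$ with probability at least $1-2^{-N-2}$.

\paragraph{Pruning.}
For $l=0,\dots,N$ we maintain a list of at most $K$ binary strings of length $l$
that contains $(s_1,\dots,s_l)$. To pass from $l-1$ to $l$, extend every string
in both ways. Draw $\beta_1,\dots,\beta_l$ independently and uniformly from
$\{0,\dots,B-1\}$, and put $\beta_j=0$ for $j>l$.

Two distinct strings have the same hash with probability at most $1/B$. So the
expected number of colliding pairs is at most $2K^2/B\le K/4$. Among $N+2$ draws,
one has at most $K/2$ colliding pairs, except with probability $2^{-N-2}$. For
this $\beta$ compute the short list of hashes, and discard the strings whose hash
is not on it. A hash shared by $g$ strings accounts for at least $g-1$ colliding
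pairs, so at most $K/2+K/2$ strings remain.

The total failure probability is at most $2N\cdot2^{-N-2}\le1/2$. At the end we
test the remaining strings against \eqref{eq:system}. This finds $s$ in
randomized polynomial time. \qed

\section{Conclusion and future work}

The two extensions proposed in \cite{FKMS} behave differently. For a fixed window
in one dimension, additional lost coefficients leave the problem polynomial.
Longer shifts make it NP-hard for every window satisfying \eqref{eq:H}. In two
dimensions even the small lost subspace of a Gaussian window on a disc encodes
NP-hard problems. Efficient completion methods for these settings therefore need
assumptions on the object. In the setting of Theorem~\ref{thm:guess}, uniqueness
is not a sufficient assumption.

Our hard objects have zero entries, and we claim nothing about random objects or
about exact data of nonvanishing ones. Theorem~\ref{thm:long}(b) uses data of
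bounded precision, whereas the other lower bounds use polynomially many bits per
measurement. We have not treated shift lengths that do not divide $\delta$, the
case $\delta=2a$, or unit shifts for a Gaussian window on a square.

\appendix
\section{Proof of Lemma~\ref{lem:roots}}

Since $z^af_\zeta^*=-f_{\bar\zeta}$, the polynomials $f_\zeta$ and
$f_{\bar\zeta}$ have the same autocorrelation, and their roots are mirror images
in the unit circle. We may assume $\operatorname{Im}\zeta\ge0$. We first show
that $f_\zeta$ has at most one root in the open unit disc, counted with
multiplicity.

Put $S(z)=z+\dots+z^{a-1}$. For $z=e^{\ii\theta}$ the number
$\rho(\theta)=e^{-\ii a\theta/2}S(z)$ is real, and
\[
e^{-\ii a\theta/2}f_\zeta(z)=\ii\big(\zeta\rho(\theta)-2\sin(a\theta/2)\big).
\]
If $\operatorname{Im}\zeta>0$, a root on the unit circle would therefore satisfy
both $S(z)=0$ and $z^a=1$. But $S$ takes only the values $a-1$ and $-1$ at $a$-th
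roots of unity. So the number of roots in the disc is constant for
$\operatorname{Im}\zeta>0$. At $\zeta=\ii$ we have
\[
(1-z)f_{\ii}(z)=1-2z+z^{a+1}.
\]
Since $a\ge2$, the inequality $2s>1+s^{a+1}$ holds for all $s<1$ close to $1$. By
Rouch\'e's theorem there is exactly one root in the open disc. For real $\zeta$
there is at most one, by continuity of the roots.

Now let $F$ be as in the lemma. The lag $a$ shows that its coefficient of $z^a$
is $-1$. Factoring $F^*F=f_\zeta^*f_\zeta$ shows that the roots of $F$ arise from
those of $f_\zeta$ by reflecting a submultiset $Z$ of the roots off the unit
circle. Let $Z'$ consist of the other roots of $f_\zeta$ off the circle. For both
$F$ and $f_\zeta$ the product of all roots has modulus one. Therefore
\[
\prod_{z\in Z}|z|=\prod_{z\in Z'}|z|=1 .
\]
One of $Z$ and $Z'$ contains no root from the open disc, and is thus empty. If
$Z$ is empty, then $F=f_\zeta$. If $Z'$ is empty, then $F=f_{\bar\zeta}$. \qed

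\end{document}
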